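\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Polynomial Convergence of an Observer for an Infinite-Dimensional
Oscillating System: a Direct Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zuyev and Kalosha on the
convergence rate of an observer for an oscillating system with a bounded scalar
output. If the frequencies $\omega_j>0$ are uniformly separated and the output
coefficients satisfy $\inf_j c_j^2\omega_j^\alpha>0$ for some $\alpha>0$, then the
observation error decays like $t^{-1/\alpha}$ for initial errors in the domain of
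the generator. We add one explicit quadratic form to the energy, differentiate the
sum, and apply the Cauchy--Schwarz and H\"older inequalities. No resolvent
estimate, Riesz basis or observability inequality is involved, and all constants
are explicit. The estimate is illustrated with frequencies of beam and string type.
\end{abstract}

\noindent{\bf Keywords:} observer, infinite-dimensional system, strict Lyapunov
functional, spectral gap, polynomial decay.

\smallskip
\noindent{\bf MSC:} 93B53, 93C25, 93D30, 47D06.

\section{Introduction}

This work concerns the speed at which an observer recovers the state of a system
with infinitely many oscillating modes. When the output is a bounded scalar
functional, high modes contribute little to the measurement and are corrected
slowly. The natural goal is then polynomial stability of the error equation
$\dot\varepsilon=A\varepsilon$, that is, a bound for $\|\varepsilon(t)\|$ by a
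negative power of $t$ times $\|A\varepsilon(0)\|$ (cf.~\cite{BEPS2006}).

Zuyev and Kalosha designed a Luenberger-type observer for such systems
in~\cite{ZK2023} and obtained its polynomial rate in~\cite[Theorem~2.1]{ZK2024}.
They locate the eigenvalues of $A$ by Rouch\'e's theorem, show that the
eigenvectors form a Riesz basis, and estimate the resolvent of the diagonalized
operator. The decay then follows from the theorem of Borichev and
Tomilov~\cite{BT2010}.

The operator $A$ is a dissipative rank-one perturbation of a skew-adjoint
operator, so the rate can also be derived from two general theories. The first
works in the frequency domain. Chill, Paunonen, Seifert, Stahn and
Tomilov~\cite{CPSST2023} bound the resolvent by means of a wave packet condition,
which is easy to check for separated frequencies. This avoids the spectral
analysis, but the passage from the resolvent to the decay rate still rests
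on~\cite{BT2010}.

The second theory works in the time domain. It goes back to
Russell~\cite{Russell1975} and to Ammari and Tucsnak~\cite{AT2001}; recent
accounts are~\cite{PS2025,AT2026}. The version closest to our problem is that of
Paunonen and Seifert~\cite[Section~2]{PS2025}. There, Ingham's
inequality~\cite{Ingham1936} gives an observability estimate for the undamped
system. This estimate is transferred to the damped system and combined with
interpolation, and the resulting nonlinear recurrence is solved by a lemma on
sequences. Both theories cover far more systems than the one considered here.

In the present paper, we prove the theorem of~\cite{ZK2024} with an explicit
strict Lyapunov functional. The energy dissipation has the form $|\sum_j v_j|^2$,
where $v_j$ is the contribution of the $j$th mode to the output error, whereas a
decay rate requires control of $\sum_j|v_j|^2$. Along undamped motions with
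frequencies $\mu_j$, the difference of these two quantities is the time derivative
of
\begin{equation}\label{eq:idea}
  \sum_{j\ne k}\frac{v_j\bar v_k}{i(\mu_j-\mu_k)} .
\end{equation}
We therefore add a small multiple of~\eqref{eq:idea} to the energy. The damping
produces one further term, which the Cauchy--Schwarz inequality controls. This
single computation takes the place of the Borichev--Tomilov theorem and the
resolvent bound in the first approach, and of Ingham's inequality, the transfer
step and the recurrence in the second. The only outside result that we use is the
standard one guaranteeing that solutions exist.

The ingredients have a history. Dividing the off-diagonal part of the damping by
differences of eigenvalues is the finite-dimensional construction of the
compensating matrix of Shizuta and Kawashima~\cite{SK1985}; see
also~\cite{Humpherys2005}. The form~\eqref{eq:idea} is the one in the generalized
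Hilbert inequality of Montgomery and Vaughan~\cite{MV1974}, who used it for mean
values of exponential sums. We do not need their inequality, because our sequence
$(v_j)$ is summable. The interpolation step in Section~\ref{sec:proof} is the
usual one, as in~\cite{AT2001,PS2025}. A different explicit strict Lyapunov
functional was recently found by Coron~\cite{Coron2026} for the exponentially
stable string with localized damping. Our contribution is the observation
that~\eqref{eq:idea} alone yields the full theorem.

The paper is arranged as follows. Section~\ref{sec:statement} describes the
observer and states the theorem. In Section~\ref{sec:lyap}, we pass to modal
coordinates and construct the Lyapunov functional. Section~\ref{sec:proof}
completes the proof, and Section~\ref{sec:ex} treats an example. The Appendix
contains a converse statement, which the proof of the theorem does not use.

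\section{Problem statement and main result}\label{sec:statement}

Let $\Omega={\rm diag}(\omega_1,\omega_2,\dots)$, and let
$c=(c_1,c_2,\dots)^\top\in\ell^2$ be real. The plant studied in~\cite{ZK2024} is
\[
  \dot z=\tilde Az+Bu,\qquad y=Cz=\sum_{j=1}^\infty c_j\xi_j,\qquad
  z=\begin{pmatrix}\xi\\ \eta\end{pmatrix}\in\ell^2\times\ell^2,\qquad
  \tilde A=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},
\]
with a finite-dimensional control $u$. The condition $c\in\ell^2$ is part of that
setting: it says that $C$ is defined on the whole state space. For an arbitrary
gain $\gamma>0$, the observer is
\[
  \dot{\tilde z}=\tilde A\tilde z+Bu+F(y-C\tilde z),\qquad
  F=\begin{pmatrix}\gamma c\\0\end{pmatrix}.
\]
The control cancels in the equation for the error
$z-\tilde z=(\Delta,\delta)^\top$. In the variables $q=\Delta+i\delta$,
$p=\Delta-i\delta$, which multiply all norms by $\sqrt2$, this equation reads
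\begin{equation}\label{eq:err}
  \dot\varepsilon=A\varepsilon,\qquad
  \varepsilon=\begin{pmatrix}q\\p\end{pmatrix},\qquad
  A=\begin{pmatrix}-i\Omega+\check A&\check A\\ \check A&i\Omega+\check A\end{pmatrix},
  \qquad \check A=-\frac\gamma2\,cc^\top .
\end{equation}
We consider~\eqref{eq:err} in the complex space $H=\ell^2\times\ell^2$, with
$D(A)=\{\varepsilon\in H:\Omega q,\,\Omega p\in\ell^2\}$.

The hypotheses of~\cite{ZK2024} are:
\begin{itemize}
\item[(A1)] $0<\omega_1<\omega_2<\dots$, and none of the $c_j$ vanishes;
\item[(A2)] $\omega_{j+1}-\omega_j\ge\kappa$ for some $\kappa>0$ and all
$j\in\mathbb N$;
\item[(A3)] $|c_k|\,\omega_k^{\alpha/2}\ge\beta$ for some $\alpha,\beta>0$,
$k_0\in\mathbb N$ and all $k\ge k_0$.
\end{itemize}
We express the decay estimate through the constants
\begin{equation}\label{eq:const}
  h=\min\{\kappa,2\omega_1\},\qquad m=\frac{\gamma\|c\|^2}{h},\qquad
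  \theta=\frac1{1+8m^2},\qquad
  \nu=\frac\gamma2\inf_{j\in\mathbb N}c_j^2\omega_j^\alpha .
\end{equation}
Here $\nu>0$, by (A3) for the indices $j\ge k_0$ and by (A1) for the finitely many
others. The following is \cite[Theorem~2.1]{ZK2024} with explicit constants.

\begin{theorem}\label{th:main}
Let $c\in\ell^2$ be real, let $\gamma>0$, and assume {\rm(A1)--(A3)}. If
$\varepsilon(0)\in D(A)$, then the solution of~\eqref{eq:err} obeys
\begin{equation}\label{eq:explicit}
  \|\varepsilon(t)\|\le
  2(1+2m)\Bigl(\omega_1^\alpha+\frac{\alpha\theta\nu}{4}\,t\Bigr)^{-1/\alpha}
  \|A\varepsilon(0)\|,\qquad t\ge0 .
\end{equation}
In particular, there is a constant $\tilde\beta\ge\beta$, independent of the
solution, such that
\begin{equation}\label{eq:main}
  \|\varepsilon(t)\|\le\tilde\beta\,(t+1)^{-1/\alpha}\|A\varepsilon(0)\|,
  \qquad t\ge0 .
\end{equation}
\end{theorem}

We prove Theorem~\ref{th:main} in Section~\ref{sec:proof}, using the two lemmas of
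Section~\ref{sec:lyap}.

\section{Lyapunov analysis of the error dynamics}\label{sec:lyap}

In this section, only (A1) and (A2) are assumed.

\subsection{Modal coordinates and the energy balance}

From now on, the indices in sums run over $\mathbb Z\setminus\{0\}$ unless other
limits are shown. For $j\in\mathbb N$, put
\[
  x_j=p_j,\qquad x_{-j}=q_j,\qquad \mu_{\pm j}=\pm\omega_j,\qquad
  b_{\pm j}=\sqrt{\gamma/2}\;c_j .
\]
Thus $x$ is $\varepsilon$ with its components renumbered, and
$\|b\|^2=\gamma\|c\|^2=mh$. The numbers $\mu_j$ increase with $j$, and consecutive
ones differ by at least $h$. With $\Lambda={\rm diag}(\mu_j)$,
system~\eqref{eq:err} becomes
\begin{equation}\label{eq:modal}
  \dot x=Ax=i\Lambda x-\phi\,b,\qquad\text{where}\quad
  v_j=b_jx_j,\quad \phi=\sum_j v_j .
\end{equation}

A bounded perturbation of the generator of a $C_0$-semigroup, taken on the same
domain, is again a generator~\cite[Theorem~III.1.3]{EN2000}. Since $i\Lambda$
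generates a unitary group, $A$ generates a $C_0$-semigroup. Hence, for
$x(0)\in D(A)=D(\Lambda)$, the solution $x(t)=e^{tA}x(0)$ is continuously
differentiable, stays in $D(A)$, and satisfies $Ax(t)=e^{tA}Ax(0)$. All solutions
below are of this kind.

\begin{lemma}\label{le:energy}
Along every solution of~\eqref{eq:modal},
\begin{equation}\label{eq:energy}
  \frac{d}{dt}\,\frac{\|x\|^2}{2}=-|\phi|^2,\qquad
  \|\Lambda x(t)\|\le(1+2m)\|Ax(0)\| .
\end{equation}
\end{lemma}

\begin{proof}
The identity is ${\rm Re}\langle Ax,x\rangle=-|\phi|^2$. By density of $D(A)$, it
shows that $\|e^{tA}\|\le1$, so $\|Ax(t)\|\le\|Ax(0)\|$. Next,
$\sum_jb_j^2/\mu_j=0$ by symmetry, and therefore
$\langle Ax,\Lambda^{-1}b\rangle=i\phi$. This gives
$|\phi|\le\|b\|\,\|Ax\|/\omega_1$ and
\[
  \|\Lambda x\|\le\|Ax\|+|\phi|\,\|b\|
  \le\Bigl(1+\frac{mh}{\omega_1}\Bigr)\|Ax\|\le(1+2m)\|Ax\| .\qedhere
\]
\end{proof}

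\subsection{Construction of the Lyapunov functional}

For $x,x'\in H$, define
\[
  W(x,x')=\sum_{j\ne k}\frac{b_jx_j\,\overline{b_kx'_k}}{i(\mu_j-\mu_k)},\qquad
  V(x)=\frac{\|x\|^2}{2}+\theta\,W(x,x).
\]
Since $|\mu_j-\mu_k|\ge h$ and $\sum_j|b_jx_j|\le\|b\|\,\|x\|$, the double series
converges absolutely, and
\begin{equation}\label{eq:Wbound}
  |W(x,x')|\le m\,\|x\|\,\|x'\| .
\end{equation}
Exchanging $j$ and $k$ shows that $W(x',x)=\overline{W(x,x')}$. So $W$ is a bounded
Hermitian form, and $V$ is real.

\begin{lemma}\label{le:lyap}
We have $\frac14\|x\|^2\le V(x)\le\|x\|^2$ for all $x\in H$, and
$\dot V\le-\frac\theta2\|v\|^2$ along every solution of~\eqref{eq:modal}.
\end{lemma}

\begin{proof}
The bounds for $V$ follow from~\eqref{eq:Wbound}, because $4m\le1+8m^2$ means that
$\theta m\le\frac14$. As $W$ is bounded, the product rule and~\eqref{eq:modal} give
\[
  \frac{d}{dt}W(x,x)=W(i\Lambda x,x)+W(x,i\Lambda x)
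  -2\,{\rm Re}\bigl(\phi\,W(b,x)\bigr).
\]
In the sum of the first two terms, the denominators cancel:
\[
  W(i\Lambda x,x)+W(x,i\Lambda x)=\sum_{j\ne k}v_j\bar v_k=|\phi|^2-\|v\|^2 .
\]
For each fixed $j$, the separation of the frequencies yields
$\sum_{k:\,k\ne j}(\mu_j-\mu_k)^{-2}\le2\sum_{n=1}^\infty(nh)^{-2}\le4/h^2$. By the
Cauchy--Schwarz inequality in $k$,
\[
  |W(b,x)|\le\sum_jb_j^2\sum_{k:\,k\ne j}\frac{|v_k|}{|\mu_j-\mu_k|}
  \le\|b\|^2\,\frac2h\,\|v\|=2m\|v\| .
\]
Consequently,
\[
  \frac{d}{dt}W(x,x)\le|\phi|^2-\|v\|^2+4m|\phi|\,\|v\|
  \le(1+8m^2)|\phi|^2-\frac12\|v\|^2 .
\]
Multiply this by $\theta=1/(1+8m^2)$ and add the identity in~\eqref{eq:energy}.
The terms with $|\phi|^2$ cancel, which proves the lemma.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $N=(1+2m)\|Ax(0)\|$. By Lemma~\ref{le:energy},
$\omega_1\|x\|\le\|\Lambda x\|\le N$ at all times. Fix $t\ge0$. We may assume that
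$x(t)\ne0$. Then $N>0$, and $V>0$ on $[0,t]$ because $\|x\|$ does not increase.

Apply H\"older's inequality to the sum of
\[
  |x_j|^2=\bigl(|\mu_j|^{-\alpha}|x_j|^2\bigr)^{\frac2{2+\alpha}}
          \bigl(\mu_j^2|x_j|^2\bigr)^{\frac\alpha{2+\alpha}} .
\]
Since $|\mu_j|^{-\alpha}\le b_j^2/\nu$ by~\eqref{eq:const}, we obtain
\[
  V^{1+\alpha/2}\le\|x\|^{2+\alpha}
  \le\|\Lambda x\|^\alpha\sum_j|\mu_j|^{-\alpha}|x_j|^2
  \le\frac{N^\alpha}{\nu}\,\|v\|^2 .
\]
Lemma~\ref{le:lyap} now shows that, on $[0,t]$,
\[
  \bigl(V^{-\alpha/2}\bigr)'=-\frac\alpha2\,\frac{\dot V}{V^{1+\alpha/2}}
  \ge\frac{\alpha\theta\nu}{4N^\alpha}.
\]
Integrating and using $V(x(0))\le\|x(0)\|^2\le N^2/\omega_1^2$, we find
\[
  V(x(t))^{-\alpha/2}\ge
  N^{-\alpha}\Bigl(\omega_1^\alpha+\frac{\alpha\theta\nu}4\,t\Bigr).
\]
Together with $\|x\|\le2\sqrt V$, this gives~\eqref{eq:explicit}.
Estimate~\eqref{eq:main} follows with
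\[
  \tilde\beta=\max\Bigl\{\beta,\;
  2(1+2m)\bigl(\min\{\omega_1^\alpha,\,\alpha\theta\nu/4\}\bigr)^{-1/\alpha}\Bigr\}.
  \qedhere
\]
\end{proof}

\section{An illustrative example}\label{sec:ex}

Take $\omega_j=j^r$ and $c_j=j^{-s}$, where $r\ge1$ and $s>\frac12$. Then
$c\in\ell^2$, and (A1)--(A3) hold with $\kappa=2^r-1$, $\alpha=2s/r$ and
$\beta=k_0=1$. By Theorem~\ref{th:main}, the error decays like $t^{-r/(2s)}$ for
initial errors in $D(A)$. Assumption (A3) fails for every smaller $\alpha$, so by
Proposition~\ref{pr:converse} below the exponent in~\eqref{eq:main} cannot be
improved.

The case $r=2$, $s=1$ is the beam-type example of~\cite[Section~5]{ZK2024}. Here
$\alpha=1$ and $h=2$. For the gain $\gamma=1$, we have $m=\pi^2/12$ and
$\nu=\frac12$, and~\eqref{eq:explicit} yields
\[
  \|\varepsilon(t)\|\le\frac{5.3}{1+t/52}\,\|A\varepsilon(0)\|,\qquad t\ge0 .
\]

The case $r=s=1$ has the equally spaced frequencies of a string and gives the rate
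$t^{-1/2}$. The localization of eigenvalues in~\cite[Section~3.2]{ZK2024} is
carried out for strictly increasing gaps $\omega_{j+1}-\omega_j$. The proof above
needs no such restriction.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{proposition}{0}

Lower bounds of the following kind are known from resolvent arguments;
see~\cite[Section~5]{CPSST2023} and~\cite[Remarks~3.2]{PS2025}. In our setting the
energy balance suffices.

\begin{proposition}\label{pr:converse}
Let $c\in\ell^2$ be real, let $\gamma,\alpha>0$, and assume {\rm(A1)} and
{\rm(A2)}. If~\eqref{eq:main} holds with one constant $\tilde\beta$ for all
$\varepsilon(0)\in D(A)$, then $\inf_kc_k^2\omega_k^\alpha>0$, so {\rm(A3)} holds
with this $\alpha$.
\end{proposition}

\begin{proof}
Fix $k\in\mathbb N$, and let $x(0)$ be the $k$th unit vector. Then
$\|Ax(0)\|\le\omega_k+\|b\|^2\le(1+2m)\omega_k$, and
$\int_0^\infty|\phi|^2\,dt\le\frac12$ by~\eqref{eq:energy}. The equation
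$\dot x_k=i\omega_kx_k-b_k\phi$ gives
\[
  \|x(t)\|\ge|x_k(t)|\ge1-|b_k|\int_0^t|\phi(\tau)|\,d\tau\ge1-|b_k|\sqrt{t/2}.
\]
At $t=1/(2b_k^2)=1/(\gamma c_k^2)$, the right-hand side equals $\frac12$.
Hence~\eqref{eq:main} implies
$\frac12\le\tilde\beta\,(\gamma c_k^2)^{1/\alpha}(1+2m)\,\omega_k$, which bounds
$c_k^2\omega_k^\alpha$ from below independently of $k$.
\end{proof}

\end{document}
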